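# Pacing Guaranteed Display Advertising for a Stationary Audience Without a Forecast

Claude

*Autonomous unpublished manuscript*

An ad network that sells guaranteed campaigns must keep each of them close to its delivery schedule, although the campaigns compete for one random audience. We determine how close is possible, instance by instance and up to a polylogarithmic factor, when arrivals are independent and identically distributed, each arrival yields one impression, and tolerances are at least one impression. Targeting is arbitrary and supply constraints may bind. The answer is a system of inequalities that applies the quadratic objective of Turner (2012) to every *set* of campaigns. These inequalities are necessary even for a policy that sees all arrivals in advance. They are sufficient even for an online policy that has no information about the audience. Specifically, a polynomial-time ad server without a forecast meets any attainable vector of tolerances within a factor polylogarithmic in the numbers of campaigns and arrivals. Its mean plan also nearly matches the reach of the best plan that supports those tolerances. Neither guarantee depends on the number of viewer types or on their probabilities.

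*Key words:* guaranteed targeted display advertising, pacing, online allocation, risk pooling, learning

## 1. Introduction

A buyer of guaranteed display advertising is promised a number of impressions from a chosen audience, and expects them to arrive evenly. Ad networks usually keep this promise in three steps. They forecast the supply of each viewer type, plan the share of each type that each campaign should get, and let an ad server randomize according to the plan.

Turner (2012) analyzes this process. Under homogeneity conditions, he shows that a quadratic planning objective minimizes the variance due to forecast error. When supply constraints are slack, the same objective also minimizes the variance due to random arrivals and maximizes reach. He suggests re-solving the plan to keep delivery even, but does not analyze servers that react to their own progress. This leaves three questions:

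- **Attainable accuracy.** When supply binds, how close to schedule can the best policy keep each campaign?
- **Choice of plan.** Which plans allow that accuracy?
- **Value of the forecast.** There may be billions of viewer types, most of which never appear in a server log. How much accuracy is lost by not knowing their supplies?

We answer all three, up to polylogarithmic factors, for a stationary audience with independent single-impression arrivals. Each campaign has its own tolerance of at least one impression, which applies throughout the horizon.

The first two questions are settled by one condition. Treat a set of campaigns as a single campaign, and subtract its quadratic objective from its planned impressions. The remainder measures how much the server can shift into or out of the set, and we call it the set's *flexibility*. Over a long horizon, the condition says that tolerance times flexibility must cover the variance of the set's delivery. Depending on the instance, the attainable error is anywhere between a constant and the square root of the impression goal.

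The answer to the third question is that the forecast is worth at most a polylogarithmic factor. The same is true of perfect hindsight. This holds even when no viewer type is seen twice, so that supplies cannot be estimated type by type.

Our server learns a flexible plan from past arrivals and then corrects its deviations on every time scale. The difficulty is that a correction learned from few arrivals has an unknown bias, and such biases accumulate. We arrange for every correction to be temporary, and withdraw it by replaying the same decision rules on new arrivals with the opposite sign. The biases then cancel exactly, without being estimated.

We discuss related work in §2, and give the model and its metrics in §3 and §4. The theorems are in §5 and the ad server is in §6. The longer proofs are in the e-companion that follows the references.

## 2. Literature Review

Vee et al. (2010), Chen et al. (2012), and Bharadwaj et al. (2012) compute compact plans from a forecast. Zhang et al. (2016) describe an optimal delivery policy for a known audience by an exponential-time recursion. Without a forecast, the algorithms of Devanur and Hayes (2009), Devanur et al. (2011), and Kesselheim et al. (2014) have guarantees that are tuned to the worst instance. Their error terms are at least of the order of the square root of a goal.

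Much smaller losses are known under additional structure. Asadpour et al. (2020) prove bounded loss for long-chain networks. Vera and Banerjee (2021) prove bounded regret for a known distribution, with constants that depend on the type probabilities. These results concern the end of the horizon, whereas we control every campaign at every time.

The closest work is that of Bansal and Feldheim (2022) on graphical two-choice allocation. In our terms, viewer types are the equally likely edges of a known $d$-regular, $j$-edge-connected graph on $\kappa$ campaigns, and all goals are equal. They attain a gap of $O((d/j)\log^4\kappa\log\log\kappa)$ and prove a lower bound of $\Omega(d/j+\log\kappa)$. Okechukwu (2026b) sharpens the analysis and attains $O(\log^2\kappa)$ on the cycle. These strategies are constructed from the graph. Local rules need no such construction, but on the cycle they face lower bounds of square-root order (Okechukwu 2026a).

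We allow arbitrary targeting, probabilities, goals, and tolerances. Above all, the instance is unknown to the server. For a known regular graph the earlier upper bounds remain better, since they have fewer logarithms and do not depend on the horizon.

Several ingredients are borrowed. Biasing a choice between two candidates, and analyzing it with the decomposition of Räcke (2008), follows Bansal and Feldheim. Our Theorem 1 extends their single-cut lower bound. Serving an arrival according to a problem solved on the arrivals so far, including the new one, is the method of Kesselheim et al. (2014). We also use online-to-batch averaging (Cesa-Bianchi et al. 2004) and cross-fitting (Chernozhukov et al. 2018). To our knowledge, the general characterization, the replay construction, and the forecast-free guarantee are new.

## 3. The Model

### 3.1. Definitions and Notation

- $V$ = the finite set of viewer types
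- $K$ = the set of campaigns, with $\kappa=|K|$
- $K_v$ = the campaigns eligible for viewer type $v$
- $0$ = an extra label for an unsold impression
- $T$ = the number of arrivals
- $g_k$ = the goal of campaign $k$, and $\pi_k=g_k/T$, where $\sum_k\pi_k\le1$
- $b_k\ge1$ = the tolerance of campaign $k$

For $z\in\mathbb R^K$ and $S\subseteq K$ we write $z(S)=\sum_{k\in S}z_k$. Sets $S$ are always nonempty. Absolute values of vectors, and inequalities between vectors, are coordinatewise. The unit vectors of $\mathbb R^K$ are $\mathbf 1_k$, and $\mathbf 1_0=0$.

A *plan* $p$ gives each type $v$ a probability vector $p_v$ on $K_v\cup\{0\}$. Supply constraints are therefore built in.

### 3.2. Model of the Audience

The types $v_1,\dots,v_T$ are independent draws from a distribution $\lambda$ that is positive on $V$. Each arrival yields one impression, so the expected supply of type $v$ is $s_v=T\lambda_v$. Plan $p$ delivers to campaign $k$ at rate $x_k(p)=\sum_v\lambda_vp_{vk}$. Turner's planning problem is

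$$(PP)\qquad \min\ \sum_{v\in V}\sum_{k\in K_v}s_vp_{vk}^2\quad\text{s.t.}\quad x(p)=\pi .$$

### 3.3. Model of the Ad Server

A *policy* assigns arrival $t$ a label $o_t\in K_{v_t}\cup\{0\}$, possibly at random. A *clairvoyant* policy knows $\lambda$ and all $T$ arrivals from the start.

A *forecast-free* policy initially knows only $K$, $T$, the goals, and the tolerances. It knows neither $V$ nor $\lambda$. When a viewer arrives, it sees the type, the eligible campaigns, and the functions $\varphi_{vk}$ of §4.2. It must then decide at once.

## 4. Performance Metrics: Pacing Error and Reach

### 4.1. Pacing Error

The deviation from schedule after $t$ arrivals is

$$D(t)=\sum_{i\le t}(\mathbf 1_{o_i}-\pi).$$

A policy *attains* $b$ if $\mathbb E|D_k(t)|\le b_k$ for all $k$ and $t$. This is a weak requirement. For example, it holds if delivery is unbiased and has standard deviation at most $b_k$ at each time. We ask only this much of the benchmark. Our own policy will bound all deviations simultaneously, with high probability.

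### 4.2. Reach

The *mean plan* of a policy is $\bar p_{vk}=s_v^{-1}\sum_t\Pr(v_t=v,\ o_t=k)$. We score plans by

$$R(p)=\sum_vs_v\sum_{k\in K_v}\varphi_{vk}(p_{vk}),$$

where each $\varphi_{vk}:[0,1]\to[0,\infty)$ is concave and nondecreasing. The choice $\varphi_{vk}(y)=(1-e^{-\eta y})/\eta$ gives Turner's reach formula for one ad slot. Linear choices give expected clicks or match quality. We compare policies by applying $R$ to their mean plans, and we do not model the tracking of individuals. Note that $q\ge(1-\varepsilon)p$ implies $R(q)\ge(1-\varepsilon)R(p)$.

## 5. Model-Based Results

### 5.1. The Pooling Condition

For $S\subseteq K$, define

$$\sigma^2(S)=\pi(S)(1-\pi(S)),\qquad f_p(S)=\sum_v\lambda_v\,p_v(S)\,(1-p_v(S)).$$

We call $f_p(S)$ the flexibility of $S$. It is concave in $p$. With $Q_p(S)=\sum_vs_vp_v(S)^2$, the quantity $Tf_p(S)$ is the planned delivery to $S$ minus $Q_p(S)$. The objective of $(PP)$ is $\sum_kQ_p(\{k\})$, which involves singletons only.

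**Definition 1.** A plan $p$ is *admissible for* $(\lambda,b,n)$ if

$$|x_k(p)-\pi_k|\le b_k/n\qquad\forall k\in K,\tag{A1}$$

$$\sigma^2(S)\le b(S)\left(f_p(S)+\frac{b(S)}{n}\right)\qquad\forall S\subseteq K.\tag{A2}$$

Both conditions become weaker when $b$ increases or $n$ decreases.

### 5.2. Necessity and Sufficiency

All results in this subsection refer to the model of §3.

**Theorem 1.** *If a policy attains $b$, even a clairvoyant one, then its mean plan is admissible for $(\lambda,261b,T)$.*

*Proof.* Over $\tau$ arrivals, the supply planned for $S$ fluctuates in proportion to $\sqrt\tau$. The policy can absorb only $O(\tau f_{\bar p}(S)+b(S))$ of this fluctuation. See §EC.1. □

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2)$ and $\Gamma=C\varepsilon^{-2}\ln^9(2\kappa T/\delta)$, where $C$ is a sufficiently large absolute constant. There is a forecast-free policy with the following property. For every $V$ and $\lambda$, and every plan $p^*$ that is admissible for $(\lambda,b,T)$:*

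*(a) with probability at least $1-\delta$, we have $|D_k(t)|\le\Gamma b_k$ for all $k\in K$ and all $t\le T$;*

*(b) the mean plan $\bar p$ of the policy satisfies $R(\bar p)\ge(1-\varepsilon)(1-\delta)R(p^*)$.*

*Given real arithmetic and oracles for the values and supergradients of the $\varphi_{vk}$, the running time is polynomial in $\kappa$, $T$, and $\log(1/\varepsilon)$.*

*Proof.* The policy is constructed in §6 and analyzed in §§EC.2–EC.6. □

The two theorems combine into a comparison with every other policy.

**Corollary 1.** *Suppose a clairvoyant policy attains $b$ and has mean plan $p^*$. Run the policy of Theorem 2 with tolerances $261b$. With probability at least $1-\delta$, it keeps every $|D_k(t)|$ at most $261\Gamma b_k$. Its mean plan has reach at least $(1-\varepsilon)(1-\delta)R(p^*)$.*

Taking $\delta=T^{-2}$, for $T\ge2$, also gives $\mathbb E D_k(t)^2\le(261\Gamma b_k)^2+1$. If only pacing matters, the network need not know which tolerances are attainable. It is enough to state their proportions.

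**Corollary 2.** *For each $b\ge1$ there is a forecast-free policy with the following property. If a clairvoyant policy attains $\gamma b$ for some scalar $\gamma\ge1$, then with probability at least $1-\delta$ we have $|D(t)|\le O(\Gamma)\gamma b$ for all $t$.*

*Proof.* For $i=0,1,\dots$, start a fresh copy of the policy of Theorem 2 with horizon $T$ and tolerances $2^ib$. Move to the next $i$ when the deviation accumulated by the current copy exceeds $\Gamma2^ib$ in some coordinate. Each copy sees independent arrivals. By Theorems 1 and 2, the first copy with $2^i\ge261\gamma$ is abandoned with probability at most $\delta$. Copy $i$ contributes at most $(\Gamma2^i+1)b$, and these contributions sum geometrically. □

### 5.3. Examples and Limits

**Example 1.** Let the types be the equally likely edges of a $d$-regular, $j$-edge-connected graph on $K$, and let $\pi_k=1/\kappa$. Splitting each edge evenly gives $f_p(S)\ge j/(2d\kappa)$ for $S\ne K$. Since $\sigma^2(S)\le|S|/\kappa$ and $\sigma^2(K)=0$, this plan is admissible with $b_k=2d/j$. Theorem 2 gives error $(d/j)\,\mathrm{polylog}(\kappa T)$ without knowledge of the graph.

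**Example 2.** The solution of $(PP)$ can be the wrong plan to track. Take four equally likely types $u,v,u',v'$. Campaign $A$ targets $u$ and $v'$, campaign $B$ targets $u$ and $v$, and campaign $E$ targets $v$. Their rates are $1/16$, $1/4$, and $3/16$. Campaigns $A',B',E'$ are their mirror images. The feasible plans are symmetric, with

$$p_{uA}=p_{vB}=\tfrac14-y,\quad p_{uB}=\tfrac34+y,\quad p_{v'A}=y,\quad p_{vE}=\tfrac34,\qquad 0\le y\le\tfrac14 .$$

The quadratic objective increases in $y$, so $(PP)$ chooses $y=0$. The set $S=\{A,B,E\}$ then has $f_p(S)=0$ and $\sigma^2(S)=1/4$. By Theorem 1, every policy with this mean plan has error $\Omega(\sqrt T)$. At $y=1/8$, every proper subset of $K$ has positive flexibility. That plan is admissible with constant tolerances, so polylogarithmic error is possible.

Some assumption on the arrivals is needed. The next proposition adapts an argument of Ajtai et al. (1998).

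**Proposition 1.** *Let $\kappa\ge2$, $\pi_k=1/\kappa$, and $T=\kappa^4$. For every randomized online policy, there is a deterministic arrival sequence on which $\mathbb E|D_k(t)|>(\kappa-1)/16$ for some $k$ and $t$, although $|D(t)|\le1$ for all $t$ is possible in hindsight.*

*Proof.* See §EC.7. □

## 6. The Forecast-Free Ad Server

### 6.1. Notation and Definitions

Fix a plan $p^*$ that is admissible for $(\lambda,b,T)$. It is used only in the analysis. The server's parameters are

$$L=C_1\ln(2\kappa T/\delta),\qquad b'=C_2L^3b/\varepsilon,\qquad\rho=\varepsilon/(12L),\qquad\beta=C_3L^3b'/\rho ,$$

where $C_1,C_2,C_3$ are sufficiently large absolute constants. The letter $C$ denotes an absolute constant that may change from line to line.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2\kappa T)^{C}e^{-L}$, where the exponent does not depend on $C_1$. An intersection of polynomially many such events again holds w.h.p.

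### 6.2. Learning a Plan

For a multiset $W$ of types, let $\lambda^W$ be its empirical distribution. We write $x^W$, $f^W$, and $R^W$ for $x$, $f$, and $R$ with $\lambda^W$ in place of $\lambda$.

**Lemma 1.** *There is a deterministic polynomial-time procedure that takes a multiset $W$ of $m\le T$ types, returns a plan $p^W$ for those types, and reports success or failure. It has two properties.*

*(a) On success, $p^W$ is admissible for $(\lambda^W,b',m)$.*

*(b) If $W$ consists of $m$ independent arrivals, then w.h.p. the procedure succeeds and $R^W(p^W)\ge(1-\varepsilon)^2R^W(p^*)$. This also holds conditionally on the type of any one of these arrivals.*

*Proof.* See §EC.3. □

The plan $p^W$ covers only the sampled types. Algorithm 1 handles any other type by adding it to the sample.

> **Algorithm 1: LearnPlan**
>
> Input: arrivals $v_1,\dots,v_{h-1}$.
>
> 1. Let $W_i=\{v_1,\dots,v_i\}$ as a multiset, and let $H=\{i\in\mathbb Z:h/2<i\le h\}$.
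> 2. For $i\in H$ and any type $v$, let $p^i_v=p_v^{W_{i-1}+v}$, where $W_{i-1}+v$ is $W_{i-1}$ with one copy of $v$ added.
> 3. Return $\hat p=|H|^{-1}\sum_{i\in H}p^i$. Each $\hat p_v$ is computed only when $v$ arrives.

The server works in *epochs*. For $n=1,2,4,\dots$, the epoch of length $n$ consists of arrivals $n,\dots,2n-1$, and the last epoch is cut off at $T$. At the start of an epoch, the server sets $h=\lceil n/2\rceil$ and runs LearnPlan on two disjoint groups of $h-1$ past arrivals. This gives independent plans $\hat p^A$ and $\hat p^B$. The plan for the epoch is $p=(\hat p^A+\hat p^B)/2$. In the analysis, the flexibility of each plan absorbs the estimation error of the other.

### 6.3. Executing the Plan

Renumber the arrivals of the epoch as $1,\dots,n$. For arrival $t$, the server draws two independent candidates $k_t,k'_t$ from $p_{v_t}$. Write $e_t=(k_t,k'_t)$ and $d(e_t)=\mathbf 1_{k_t}-\mathbf 1_{k'_t}$. Given $p$, the pairs $e_t$ are independent and identically distributed.

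The server's control is a bias $a_t$ in favor of $k_t$. It also records an *intended correction* $u_t\in\mathbb R^K$. The rest of the change in $D$ is treated as a *disturbance*,

$$w_t=\mathbf 1_{o_t}-\pi-u_t .$$

A *block* is an interval $I=(s-\tau,s]$ of the epoch, where $\tau<n$ is a power of two that divides $s$. Its *parent* $I^+$ is the dyadic interval of length $2\tau$ that contains it, and $s^+$ is the end of $I^+$. Let $w_I=\sum_{t\in I}w_t$.

> **Algorithm 2: CorrectAndReplay**
>
> For every block $I=(s-\tau,s]$:
>
> 1. **Split.** At time $s$, write $w_I=z_I+r_I$. Here $|r_I|\le\beta$, and $z_I$ is a combination of the vectors $d(e_t)$, $t\in I$, with coefficients in $[-\rho,\rho]$. If this is impossible, set $z_I=0$.
> 2. **Define rules.** For $i=1,\dots,\tau$ and any pair $e$, form the multiset $\{e_{s+1},\dots,e_{s+i-1},e\}$. Find coefficients in $[-3\rho,3\rho]$ for its members, such that the corresponding combination of the vectors $d(\cdot)$ is within $L$ of $-(i/\tau)z_I$ in every coordinate. Let $a_{I,i}(e)$ be the coefficient of $e$, or $0$ if there is no solution.
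> 3. **Correct.** At time $t=s+i$, add $a_{I,i}(e_t)$ to $a_t$ and add $-z_I/\tau$ to $u_t$.
> 4. **Replay.** At each of the times $t=s^++2i-1$ and $t=s^++2i$, add $-a_{I,i}(e_t)/2$ to $a_t$ and add $z_I/(2\tau)$ to $u_t$.
>
> At time $t$, after summing these contributions, serve $k_t$ with probability $1/2+a_t$ and $k'_t$ otherwise. Contributions scheduled after the epoch are dropped.

Steps 1 and 2 are maximum-flow problems. In Step 2 we merge equal pairs, use a fixed deterministic routine, and divide the flow equally among the merged copies. The coefficients therefore depend on the multiset but not on its order.

Every rule used at time $t$ is a function that is determined before $e_t$ is drawn. There are at most $L-1$ block lengths. For each length, at most one block is correcting and at most two are replaying. Hence $|a_t|\le6\rho L=\varepsilon/2$.

**Lemma 2.** *With high probability, the deviation accumulated since the start of an epoch is at most $3L\beta$ in absolute value throughout that epoch.*

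*Proof.* See §EC.5. □

## 7. Conclusions

For independent, identically distributed single-impression arrivals, conditions (A1) and (A2) describe the attainable pacing tolerances up to a polylogarithmic factor. The quadratic expression in $(PP)$ continues to govern delivery when supply binds and the server uses feedback, provided it is applied to sets of campaigns. Within the same factor, a server with no forecast does as well as one with perfect hindsight.

We have not optimized the exponent in $\Gamma$, and we make no claim that the server is practical as written. We also do not cover seasonal audiences, arrivals with several slots, or tolerances imposed only at the deadline.

---

# E-Companion

## EC.1. Proof of Theorem 1

We have $T(x(\bar p)-\pi)=\mathbb ED(T)$, so (A1) holds with tolerance $b$.

Fix $S$, and put $B=b(S)\ge1$ and $f=f_{\bar p}(S)$. The variables $Y_t=\bar p_{v_t}(S)$ are independent and identically distributed in $[0,1]$. Let $\mu$ be their mean and $q$ their variance. Then $|\mu-\pi(S)|\le B/T$ and $q+f=\mu(1-\mu)$. Hence

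$$\sigma^2(S)\le q+f+B/T.\tag{1}$$

The definition of the mean plan gives

$$\sum_t\mathbb E\big|\mathbb I[o_t\in S]-Y_t\big|=\sum_v2s_v\bar p_v(S)(1-\bar p_v(S))=2Tf .$$

For an integer $1\le\tau\le T$, the horizon contains at least $T/(2\tau)$ disjoint intervals of length $\tau$. One of them, say $I$, contributes at most $4\tau f$ to this sum. Let $Z=\sum_{t\in I}(Y_t-\mu)$. Using the pacing bound at both ends of $I$,

$$\mathbb E|Z|\le4\tau f+2B+\tau B/T\le4\tau f+3B.$$

If $\tau q\ge1$, then $\mathbb EZ^4\le\tau q+3(\tau q)^2\le4(\tau q)^2$. Hölder's inequality then gives

$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\tfrac12\sqrt{\tau q}.$$

Suppose $q\ge64B^2/T$, and take $\tau=\lceil64B^2/q\rceil$. Then $\tau\le T$ and $\tau\le65B^2/q$. The two bounds on $\mathbb E|Z|$ give $B\le4\tau f$, so $q\le260Bf$.

In every case, therefore, $q\le260Bf+64B^2/T$. By (1), $\sigma^2(S)\le261Bf+65B^2/T$. This implies (A2) with tolerance $261b$. □

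## EC.2. Cuts and Concentration

Consider an undirected graph on $K\cup\{0\}$ with nonnegative capacities. Its *cut function* $c(S)$, for $S\subseteq K$, is the total capacity of the edges with exactly one end in $S$. Flexibility is a cut function, with capacity $\sum_v\lambda_vp_{vk}p_{vk'}$ on the edge $\{k,k'\}$. So is $b(S)$, with capacity $b_k$ on the edge $\{k,0\}$. We say that $c$ *satisfies (A2) for* $(b,n)$ if (A2) holds with $c$ in place of $f_p$.

**Fact 1** (Gale 1957). *Let $\beta\ge0$. A vector $z\in\mathbb R^K$ can be written as $\sum_ey_ed(e)+r$, with $|y_e|$ at most the capacity of edge $e$ and $|r|\le\beta$, if and only if $|z(S)|\le c(S)+\beta(S)$ for all $S$.*

**Fact 2** (Räcke 2008). *For a connected graph on $K\cup\{0\}$, one can compute in polynomial time a family $\mathcal F$ of polynomially many (in $\kappa$) subsets of $K$ with the following property. If a seminorm on $\mathbb R^K$ satisfies $\|\mathbf 1_S\|\le c(S)$ for all $S\in\mathcal F$, then $\|\mathbf 1_S\|\le Lc(S)$ for all $S$. Here $\mathbf 1_S$ is the indicator vector of $S$.*

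We explain how this form follows from Räcke's theorem. That theorem constructs a convex combination of polynomially many trees whose leaves are the vertices of the graph. Tree nodes are mapped to vertices, with each leaf mapped to itself, and tree edges are mapped to paths between the images of their ends. Each tree edge loads its path with the capacity of the cut that it induces on the leaves. The average load on each graph edge is at most $O(\log(\kappa+1))\le L$ times its capacity.

Let $\mathcal F$ consist of the induced cuts, each represented by its side without $0$. Fix $S$, and telescope its indicator along a tree, starting from leaf $0$. This writes $\mathbf 1_S$ as a signed sum of indicators from $\mathcal F$, with one term for each tree edge whose mapped ends are separated by $S$. The path of each such edge crosses the cut $S$. So the capacities of these terms sum, on average over the trees, to at most $Lc(S)$. The triangle inequality gives Fact 2.

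**Fact 3** (cf. Freedman 1975). *Let $X_i\in[-1,1]$ be a finite adapted sequence, with conditional means $\mu_i$ and conditional second moments $\nu_i$. For fixed $\theta\in(0,1]$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,*

$$\Big|\sum_i(X_i-\mu_i)\Big|\le\theta\sum_i\nu_i+\ell/\theta .$$

This holds because $e^y\le1+y+y^2$ for $|y|\le1$, which makes $\exp(\pm\theta\sum(X_i-\mu_i)-\theta^2\sum\nu_i)$ a supermartingale. If $X_i\in[0,1]$, the choice $\theta=1/2$ gives

$$\tfrac12\sum\mu_i-2\ell\le\sum X_i\le\tfrac32\sum\mu_i+2\ell.\tag{2}$$

We use Fact 3 in two ways. With $\ell=L$, it holds w.h.p. for one fixed $S$. With $\ell=L|S|$, it holds w.h.p. for all $S$ at once, because $\sum_Se^{-L|S|}\le2\kappa e^{-L}$.

The second use is too costly for fluctuations of variance $\sigma^2(S)$, and the next lemma replaces it. Call a random vector $\xi$ a *$(\tau,b)$-noise* if, for each fixed $S$ and each fixed $\theta\in(0,1]$, w.h.p.

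$$|\xi(S)|\le C\big(\theta\tau\sigma^2(S)+L/\theta+b(S)\big).\tag{3}$$

**Lemma EC.1.** *Let $c$ be a fixed cut function that satisfies (A2) for $(b,n)$, where $b\ge1$. Let $\xi$ be a $(\tau,b)$-noise with $\tau\le n$, and let $\gamma\in(0,1]$. Then w.h.p., for all $S$,*

$$|\xi(S)|\le\gamma\tau c(S)+CL^3b(S)/\gamma .$$

*Proof.* In (3), take $\theta=\gamma/(CLb(S))$ with the same constant $C\ge1$. By (A2) and $\tau\le n$, the right side of (3) is at most

$$\tilde c(S)=\gamma\tau c(S)/L+C'L^2b(S)/\gamma$$

for an absolute constant $C'$. This is the cut function of a fixed connected graph. With high probability, $|\xi(S)|\le\tilde c(S)$ for every set in its family $\mathcal F$. Now apply Fact 2 to the seminorm $y\mapsto|\langle\xi,y\rangle|$. □

We also use an elementary bound on second moments. Define the affine function

$$G_S(y)=y(1-\pi(S))^2+(1-y)\pi(S)^2.$$

For $y\in[0,1]$ it takes values in $[0,1]$, and

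$$(y-\pi(S))^2\le G_S(y)\le\sigma^2(S)+|y-\pi(S)|.\tag{4}$$

## EC.3. Proof of Lemma 1

Let $b''=16Lb$. Until the last part of the proof, (A1) and (A2) refer to the distribution $\lambda^W$ and the horizon $m$.

**A test.** Given a plan $p$ on $W$, check (A1) with tolerance $b'$. Then, for each $\tau=1,\dots,m$, compute the family of Fact 2 for the cut function $\tau f^W_p+b''$. Check (A2), with tolerance $b''$, on the sets of that family.

Suppose $p$ passes. On the family for $\tau$ we then have $\sqrt\tau\,\sigma(S)\le\tau f_p^W(S)+b''(S)$. Now $\sigma(S)$ is a seminorm of $\mathbf 1_S$. It is the standard deviation of $\mathbf 1_S$ at a label drawn from $\pi$, with the remaining probability placed on $0$. By Fact 2,

$$\sqrt\tau\,\sigma(S)\le L\big(\tau f^W_p(S)+b''(S)\big)\qquad\text{for all }S\text{ and all }\tau\le m.$$

For a given $S$, take $\tau=\min\{m,\lfloor b''(S)/f_p^W(S)\rfloor\}\ge1$, with $\tau=m$ if the flexibility is zero. Then $\tau\sigma^2(S)\le4L^2b''(S)^2$ and $1/\tau\le1/m+2f^W_p(S)/b''(S)$. Hence

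$$\sigma^2(S)\le8L^2b''(S)\big(f^W_p(S)+b''(S)/m\big).$$

Since $b'\ge8L^2b''$, every plan that passes is admissible for $(\lambda^W,b',m)$.

**The procedure.** Run the ellipsoid method in the affine hull of the plan polytope, which is a product of simplices of total dimension at most $m\kappa$. Treat each center as follows.

- If it is not in the relative interior of the polytope, cut with a facet.
- If it fails the test, cut with a violated constraint. All tested constraints are convex.
- If it passes, record it and cut with a supergradient of $R^W$. If the supergradient is zero, stop.

Otherwise, stop when the ellipsoid has less volume than a copy of the polytope scaled by $\varepsilon/T$. This takes polynomially many steps. Return the best recorded plan. If nothing was recorded, report failure and leave all impressions unsold. In dimension zero, simply test the only plan. This proves (a).

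Call a plan $q$ a *witness* if it satisfies (A1) with $b'/2$ and (A2) with $b''/2$. Consider the plans $(1-\varepsilon/T)q+(\varepsilon/T)p$, where $p$ is arbitrary. By concavity, each has flexibility at least $f^W_q/2$ and reach at least $(1-\varepsilon)R^W(q)$. Each satisfies (A1) with $b'$ and (A2) with $b''$, so only an objective cut can remove it. By the volume bound, one of them is removed, unless a maximizer of $R^W$ was recorded first. So if a witness $q$ exists, the procedure succeeds and $R^W(p^W)\ge(1-\varepsilon)R^W(q)$.

**Existence of a witness.** Let $W$ consist of $m$ independent arrivals, and let $\xi=m(x^W(p^*)-\pi)$. By (A1) for $p^*$ and by (4), each summand $p^*_{v_i}(S)-\pi(S)$ has mean at most $b(S)/T$ in absolute value, and second moment at most $\sigma^2(S)+b(S)/T$. So $\xi$ is an $(m,b)$-noise by Fact 3. Lemma EC.1 and (2) show that w.h.p., for all $S$,

$$|\xi(S)|\le\tfrac\varepsilon2mf_{p^*}(S)+CL^3b(S)/\varepsilon,\qquad mf^W_{p^*}(S)\ge\tfrac12mf_{p^*}(S)-3L|S|.\tag{5}$$

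Replacing one arrival changes each left side by at most $1$, and the constants in (5) allow for this. So (5) also holds w.h.p. conditionally on the type of one arrival.

Assume (5). Then $|\xi(S)|\le\varepsilon mf^W_{p^*}(S)+b'(S)/2$ for all $S$. By Fact 1, there are numbers $y_{kk'}=-y_{k'k}\in[-\varepsilon,\varepsilon]$, indexed by $K\cup\{0\}$, such that

$$q_{vk}=p^*_{vk}\Big(1+\sum_{k'}y_{kk'}p^*_{vk'}\Big)$$

satisfies $m|x^W(q)-\pi|\le b'/2$. Antisymmetry makes $q$ a plan. Also $q\ge(1-\varepsilon)p^*$ on all labels, including $0$, so $f^W_q\ge f^W_{p^*}/4$. By (5), $f_{p^*}(S)\le8f_q^W(S)+6L|S|/m$. Condition (A2) for $p^*$ now gives

$$\sigma^2(S)\le b(S)\big(8f^W_q(S)+7Lb(S)/m\big).$$

Thus $q$ is a witness, and $R^W(q)\ge(1-\varepsilon)R^W(p^*)$. This proves (b). □

## EC.4. Analysis of LearnPlan

**Lemma EC.2.** *Let $\hat p$ be the output of LearnPlan on independent arrivals, with $h\le T$, and let $\hat x=x(\hat p)$.*

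*(a) With high probability, $f_{\hat p}$ satisfies (A2) for $(6b',2h)$.*

*(b) With high probability, $G_S(\hat x(S))\le3\sigma^2(S)+28b'(S)/h$ for all $S$.*

*(c) For each $\tau\le2h$, the vector $\tau(\hat x-\pi)$ is a $(\tau,b')$-noise.*

*(d) $\mathbb ER(\hat p)\ge(1-\varepsilon)^2(1-\delta)R(p^*)$.*

*Proof.* Add an independent arrival $v_h$ for the analysis. Put $y_i=p^i_{v_i}=p^{W_i}_{v_i}$. This sequence is adapted to two filtrations.

- *Forward.* Given $v_1,\dots,v_{i-1}$, the vector $y_i$ is distributed as $p^i_v$ with $v\sim\lambda$.
- *Backward.* Reveal the multiset $W_h$, and then $v_h,v_{h-1},\dots$ in that order. By exchangeability, given $W_i$ and $v_{i+1},\dots,v_h$, the vector $y_i$ is distributed as $p^{W_i}_v$ with $v\sim\lambda^{W_i}$.

For a function $\Phi$ with values in $[0,1]$, let $\overrightarrow\Phi$ and $\overleftarrow\Phi$ be the sums over $i\in H$ of the forward and backward conditional means of $\Phi(y_i)$. Both are compared with $\sum_i\Phi(y_i)$ by (2). We use two functions $\Phi$ for each $S$, with $\ell=L|S|\le b'(S)$. With high probability, for all of them,

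$$\overrightarrow\Phi\le3\overleftarrow\Phi+8b'(S),\qquad\overleftarrow\Phi\le3\overrightarrow\Phi+8b'(S).\tag{6}$$

By Lemma 1, w.h.p. every $p^{W_i}$ is admissible for $(\lambda^{W_i},b',i)$. We work on the intersection of these events. Note that $h/2\le|H|\le h$, and that $1/i\le2/h$ for $i\in H$.

(a) Take $\Phi(y)=y(S)(1-y(S))$. Its backward means are flexibilities of the sample plans, so (A2) gives

$$\overleftarrow\Phi\ge|H|\big(\sigma^2(S)/b'(S)-2b'(S)/h\big).$$

By concavity, $\overrightarrow\Phi=\sum_{i\in H}f_{p^i}(S)\le|H|f_{\hat p}(S)$. Then (6) gives $\sigma^2(S)\le b'(S)(3f_{\hat p}(S)+18b'(S)/h)$, which implies (a).

(b) Take $\Phi(y)=G_S(y(S))$. Since $G_S$ is affine, (A1) and (4) give $\overleftarrow\Phi\le|H|\sigma^2(S)+2b'(S)$. By (6),

$$|H|\,G_S(\hat x(S))=\overrightarrow\Phi\le3|H|\sigma^2(S)+14b'(S).$$

(c) Fix $S$ and $\theta$, and let $X_i=y_i(S)-\pi(S)$. The forward means of the $X_i$ sum to $|H|(\hat x(S)-\pi(S))$. Their backward means sum to at most $2b'(S)$ in absolute value. By (4), $X_i^2\le\Phi(y_i)$, with $\Phi$ as in (b). Apply Fact 3 in both directions with $\ell=L$. With high probability,

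$$|H|\,|\hat x(S)-\pi(S)|\le2b'(S)+\theta\big(\overrightarrow\Phi+\overleftarrow\Phi\big)+2L/\theta\le4\theta|H|\sigma^2(S)+2L/\theta+18b'(S).$$

Multiplying by $\tau/|H|\le4$ gives (3).

(d) Compute the expectation of $T\sum_k\varphi_{v_ik}(y_{ik})$ in each of the two filtrations. This gives $\mathbb ER(p^i)=\mathbb ER^{W_i}(p^{W_i})$.

Let $\mathcal E$ be the event in Lemma 1(b) for $W_i$. For $C_1$ large, $\Pr(\mathcal E\mid v_1=v)\ge1-\delta$ for every $v$. By symmetry,

$$\mathbb E\big[R^{W_i}(p^*)\,\mathbb I[\mathcal E]\big]=\sum_vs_v\sum_k\varphi_{vk}(p^*_{vk})\Pr(\mathcal E\mid v_1=v)\ge(1-\delta)R(p^*).$$

So $\mathbb ER(p^i)\ge(1-\varepsilon)^2(1-\delta)R(p^*)$, and concavity of $R$ gives (d). □

## EC.5. Proof of Lemma 2

If the epoch is cut off at $T$, extend it with independent arrivals for the analysis. The case $n=1$ is trivial, so assume $n\ge2$.

Given $p$, a pair $e_t$ crosses $S$ with probability $c(S)=2f_p(S)$. By concavity, $c\ge f_{\hat p^A}+f_{\hat p^B}$. For an interval $J$, let $N_J(S)$ count the pairs $e_t$, $t\in J$, that cross $S$. By (2), w.h.p., for all intervals $J$ and all $S$,

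$$\tfrac12|J|c(S)-2L|S|\le N_J(S)\le\tfrac32|J|c(S)+2L|S|.\tag{7}$$

The main task is to show that Step 1 of Algorithm 2 never fails. Let $\bar e_t=(\mathbf 1_{k_t}+\mathbf 1_{k'_t})/2$, and let $m_t$ be the conditional mean of $a_td(e_t)$ given the history before arrival $t$. Then

$$w_t=\underbrace{(\bar e_t-\pi)}_{\text{audience}}+\underbrace{(\mathbf 1_{o_t}-\bar e_t-m_t)}_{\text{execution}}+\underbrace{(m_t-u_t)}_{\text{bias}} .$$

We bound the sum of each term over a block $J$. Each of the bounds (8), (9), and (11) below holds w.h.p. for all blocks $J$ and all $S$.

### EC.5.1. The Audience Term

Write

$$\sum_{t\in J}(\bar e_t-\pi)=\sum_{t\in J}(\bar e_t-x(p))+\tfrac12|J|\big(x(\hat p^A)-\pi\big)+\tfrac12|J|\big(x(\hat p^B)-\pi\big).$$

Condition on a plan $\hat p^B$ that satisfies Lemma EC.2(a). By independence and Lemma EC.2(c), the vector $|J|(x(\hat p^A)-\pi)$ is still a $(|J|,b')$-noise. So Lemma EC.1 applies to it, with cut function $f_{\hat p^B}$ and tolerance $6b'$. The same holds with $A$ and $B$ exchanged.

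Next, condition on two plans that both satisfy Lemma EC.2(a) and (b). By (4), the variable $\bar e_t(S)-\pi(S)$ has second moment at most $3\sigma^2(S)+28b'(S)/h$. By Fact 3, the first sum on the right is a $(|J|,b')$-noise. Lemma EC.1 applies to it with cut function $c$.

Take $\gamma=\rho/8$ in all three applications. This gives

$$\Big|\sum_{t\in J}(\bar e_t-\pi)(S)\Big|\le\tfrac14\rho|J|c(S)+CL^3b'(S)/\rho.\tag{8}$$

### EC.5.2. The Execution Term

The variable $(\mathbf 1_{o_t}-\bar e_t)(S)$ equals $\pm d(e_t)(S)/2$. It has conditional mean $m_t(S)$ and conditional second moment $c(S)/4$. Fact 3, with $\theta=\rho/2$ and $\ell=L|S|$, gives

$$\Big|\sum_{t\in J}(\mathbf 1_{o_t}-\bar e_t-m_t)(S)\Big|\le\tfrac18\rho|J|c(S)+2L|S|/\rho.\tag{9}$$

### EC.5.3. The Bias Term

Fix a block $I=(s-\tau,s]$. Let $\mu_{I,i}$ be the expectation of $a_{I,i}(e)d(e)$ over a fresh pair $e$, with the rule held fixed. The *bias* of the rule is

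$$\zeta_{I,i}=\mu_{I,i}+z_I/\tau .$$

We first check that Step 2 has a solution on the pairs that actually occur. We always have $|z_I(S)|\le\rho N_I(S)$, whether or not Step 1 succeeded. By (7),

$$\tfrac i\tau|z_I(S)|\le\rho\big(\tfrac32ic(S)+2L|S|\big)\le3\rho N_{(s,s+i]}(S)+8\rho L|S| .$$

Since $8\rho\le1$, Fact 1 gives a solution for $\{e_{s+1},\dots,e_{s+i}\}$, for every $i$.

Now condition on the history through time $s$, which fixes $z_I$. The later pairs are still independent and identically distributed. Consider

$$X_i=a_{I,i}(e_{s+i})\,d(e_{s+i})(S)\in[-3\rho,3\rho].$$

As in §EC.4, this sequence is adapted in both directions.

- Its forward mean is $\mu_{I,i}(S)$, and its forward second moment is at most $9\rho^2c(S)$.
- Its backward mean is an average over the multiset $\{e_{s+1},\dots,e_{s+i}\}$. When Step 2 has a solution, this average is within $L|S|/i$ of $-z_I(S)/\tau$. Its backward second moment is at most $9\rho^2N_{(s,s+i]}(S)/i$, which under (7) is at most $9\rho^2(\tfrac32c(S)+2L|S|/i)$.

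Apply Fact 3 to $X_i/(3\rho)$ in both directions, with $\theta=1/(1000L)$ and $\ell=L|S|$. Intersect the resulting events with (7), and use $\sum_{i\le\tau}1/i\le L$. With high probability, for every block $I$, every set $M$ of consecutive indices whose rules are used in the epoch, and every $S$,

$$\Big|\sum_{i\in M}\zeta_{I,i}(S)\Big|\le\frac{8\rho}{1000L}|M|c(S)+CL^2|S|.\tag{10}$$

We now use the replay. Block $I$ contributes $\zeta_{I,i}$ to $m_t-u_t$ at time $s+i$. It contributes $-\zeta_{I,i}/2$ at each of the two replay times, because the same rule is then applied to a fresh pair with the same distribution. So the contributions of $I$ sum to exactly zero. They all occur in the interval $(s,s+3\tau]$.

Consequently, $I$ affects $\sum_{t\in J}(m_t-u_t)$ only if $(s,s+3\tau]$ meets both $J$ and its complement. In that case it contains the first or the last point of $J$. This happens for at most six blocks of each length.

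The contribution of such a block consists of three sums of the form (10), each with $|M|\le|J|$. The corrections give one sum, with weight $1$. The odd and the even replay times give one sum each, with weight $-1/2$. There are at most $L$ block lengths, so

$$\Big|\sum_{t\in J}(m_t-u_t)(S)\Big|\le12L\Big(\frac{8\rho}{1000L}|J|c(S)+CL^2|S|\Big)\le\tfrac18\rho|J|c(S)+CL^3|S|.\tag{11}$$

### EC.5.4. The Deviation

Add (8), (9), and (11), and then apply (7). For $C_3$ large enough, w.h.p.

$$|w_J(S)|\le\tfrac12\rho|J|c(S)+CL^3b'(S)/\rho\le\rho N_J(S)+\beta(S)$$

for all blocks $J$ and all $S$. By Fact 1, Step 1 succeeds for every block.

For a dyadic interval $I=(s-\tau,s]$, define the ramp

$$\psi_I(t)=\min\{1,\max\{0,(t-s)/\tau\}\}.$$

For a block, let $\omega_I=\psi_I-\psi_{I^+}$. Then $|\omega_I|\le1$, and $\omega_I$ vanishes outside $(s,s+3\tau]$. Steps 3 and 4 give

$$\sum_{i\le t}u_i=-\sum_I\omega_I(t)z_I .$$

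The ramp of the whole epoch is zero for $t\le n$. So the sum of $\omega_I(t)$ over the blocks that contain time $i$ telescopes to $\psi_{\{i\}}(t)=\mathbb I[i<t]$. The deviation accumulated in the epoch is therefore

$$\sum_{i\le t}(w_i+u_i)=w_t+\sum_I\omega_I(t)(w_I-z_I)=w_t+\sum_I\omega_I(t)r_I .$$

At most three blocks of each length have $\omega_I(t)\ne0$, and each has $|r_I|\le\beta$. The split of the block $\{t\}$ gives $|w_t|\le2\beta$. The total is at most $3(L-1)\beta+2\beta\le3L\beta$. □

## EC.6. Proof of Theorem 2

There are at most $L$ epochs. By Lemma 2, w.h.p.

$$|D(t)|\le3L^2\beta\le CL^9b/\varepsilon^2\qquad\text{for all }t\le T.$$

For $C_1$ large, the failure probability is at most $\delta$. This proves (a).

Since $|a_t|\le\varepsilon/2$, each candidate is served with probability at least $(1-\varepsilon)/2$. So, given the past and $v_t=v$, campaign $k$ is served with probability at least $(1-\varepsilon)p_{vk}$, where $p$ is the plan of the current epoch. That plan is independent of $v_t$. Hence $\bar p$ is at least $1-\varepsilon$ times the time average of $\mathbb Ep$. Concavity and Lemma EC.2(d) give

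$$R(\bar p)\ge(1-\varepsilon)^3(1-\delta)R(p^*).$$

Running the construction with $\varepsilon/3$ in place of $\varepsilon$ proves (b).

Each arrival requires $O(T)$ calls to the procedure of Lemma 1 and $O(\log T)$ maximum-flow computations. This gives the running time. □

## EC.7. Proof of Proposition 1

The sequence consists of $\kappa^3$ rounds of $\kappa$ arrivals. Let $M=(\kappa-1)/16$, and suppose that $y=\mathbb ED$ satisfies $|y|\le M$ after every round. Then at the start of each round, some two campaigns have $|y_k-y_{k'}|\le1/8$.

First send a viewer who is eligible for exactly these two campaigns. Name them so that the policy serves $k'$ with probability at most $1/2$. Then, for each campaign other than $k'$, send one viewer who is eligible for that campaign alone. The sequence depends only on probabilities, so it is deterministic. In hindsight, every campaign can receive one impression per round, which keeps $|D|\le1$.

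Let $\Delta$ be the change in $y$ over a round, and let $U=-\sum_j\Delta_j$ be the expected number of unsold impressions in that round. We have $\Delta_{k'}\le-1/2$ and $\Delta_k+\Delta_{k'}\le0$, and $\Delta_j\le0$ for every other $j$. Hence $\sum_jy_j^2$ increases by at least

$$\Delta_{k'}^2-\tfrac14|\Delta_{k'}|-2MU\ge\tfrac18-2MU .$$

Over all rounds, the values of $U$ sum to at most $\kappa M$. Therefore $\kappa^3/8-2\kappa M^2\le\kappa M^2$, which is false.

So $|y_k|>M$ for some $k$ after some round. Complete the sequence with rounds that contain one exclusive viewer for each campaign. □
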